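\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cvd}{\hfill$\Box$\medskip}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Vanishing hysteresis in a differential game with two thermostats: convergence away from resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an infinite horizon zero-sum differential game with decoupled dynamics, in which each player is switched by his own thermostatic relay and is controllable across his switching hyperplane. We let both hysteresis widths tend to zero, with a finite positive limit ratio. We prove that the lower and the upper value both converge, provided that the shortest switching cycles of the two players have asymptotically different lengths at every point where the hyperplanes meet. Each limit is the unique bounded continuous solution of a Hamilton-Jacobi-Isaacs equation which is discontinuous across the two hyperplanes, with junction conditions given by long-run values of games with frozen data. When the maximal switching speeds are constant along the hyperplanes, as for scalar states, the hypothesis excludes exactly one ratio. An explicitly solved game shows that convergence can fail at that ratio.
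\end{abstract}

\section{Introduction}

Bagagiolo-Maggistro-Zoppello \cite{BMZ} introduced a zero-sum game in which two players, with positions $X\in\mathbb{R}^n$ and $Y\in\mathbb{R}^m$, move according to
\begin{equation}\label{eq:system}
\left\{\begin{array}{l}X'=f(X,W,\alpha),\\ W=h_\rho[X_1;w],\end{array}\right.
\qquad
\left\{\begin{array}{l}Y'=g(Y,Z,\beta),\\ Z=h_\eta[Y_1;z].\end{array}\right.
\end{equation}
The modes $W,Z\in\{-1,1\}$ are the outputs of two delayed relays, with thresholds $\rho_{-1}<\rho_1$ and $\eta_{-1}<\eta_1$. Player $X$ minimizes, and player $Y$ maximizes,
\[
J=\int_0^{+\infty}e^{-\lambda t}\ell(X,Y,W,Z,\alpha,\beta)\,dt .
\]
A relay is a natural regularization of a discontinuity. Thus \eqref{eq:system} stands for a game whose data jump across the two \emph{walls} $\{x_1=0\}$ and $\{y_1=0\}$, which meet in the \emph{corner} $\{x_1=y_1=0\}$. Our aim is to decide whether the regularization selects a value for that game, that is, whether the values converge when
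\begin{equation}\label{eq:regime}
\rho_{\pm1},\eta_{\pm1}\to0,\qquad \frac{\rho_1-\rho_{-1}}{\eta_1-\eta_{-1}}\to\kappa\in\,]0,+\infty[ .
\end{equation}

We assume bounded Lipschitz data and controllability across the walls. Let $\tau_X(x)$ and $\tau_Y(y)$ be the shortest times in which the players can run through a full cycle of a relay with thresholds $\pm1$, with velocities frozen at $x$ and $y$. Theorem \ref{thm:main} states that if
\[
\kappa\,\tau_X(x)\neq\tau_Y(y)\quad\mbox{at every point of the corner,}
\]
then the lower value converges locally uniformly to the unique bounded continuous solution of a Hamilton-Jacobi-Isaacs (HJI) equation with junction conditions. The same holds for the upper value. Only equality of the two periods is excluded: their other rational ratios cause no trouble. Neither the Isaacs condition nor the separation of the controls in $\ell$ is required. Theorem \ref{thm:resonance} shows that the condition cannot be dropped when the maximal switching speeds are constant along the walls.

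The proof has four steps. The first is a Lipschitz estimate, uniform in the widths, for games with frozen data. Imitating a trajectory with a small time lag does not give it. The lag would be paid at every switch, and the number of switches blows up. We remove the lag at a bounded price, using the fact that the faster player can visit both of his thresholds while the slower one stays in a single mode.

The second step shows that a perturbation of size $\mu$ of the data changes the value by $C\sqrt{K\mu}$ per unit time, where $K$ is the Lipschitz constant of the terminal cost. The bound depends only on the product $K\mu$, and this allows a doubling of variables.

The third step is the convergence of the frozen games. Between a subsolution and a strict supersolution which touch, we insert a positively homogeneous function. It is obtained by a blow-up, followed by a sliding along dilations. Being homogeneous, it can be used to compare relays of different widths.

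The fourth step is a comparison principle, which gives convergence and uniqueness for variable data.

\medskip
{\it Motivations and literature.}

For fixed thresholds, and for costs separated in the controls, the values of \eqref{eq:system} are characterized in \cite{BMZ} by means of the exit-time games of \cite{BMZexit}. The closest result on vanishing hysteresis is due to Bagagiolo-Maggistro \cite{BM}, who treat one controller on a one-dimensional junction. For two branches their limit is the value of the regular problem of Barles-Briani-Chasseigne \cite{BBC}. Without controls, two relays on intersecting surfaces were studied by Alexander-Seidman \cite{AS}.

On interfaces of codimension one, comparison principles are due to Imbert-Monneau \cite{IM} for quasi-convex Hamiltonians, and to Lions-Souganidis \cite{LS} and Forcadel-Imbert-Monneau \cite{FIM} for non-convex Hamiltonians which are coercive in the normal direction. For control problems with discontinuities of higher codimension, including the difficulties raised by a cross, see Barles-Chasseigne \cite{BC}. Stratified control problems also arise as limits in Achdou-Le Bris \cite{ALB}. At our corner the Hamiltonian is neither convex nor coercive in the two normal variables. Resonances are a known obstruction for such Hamiltonians in periodic problems, see Bardi \cite{Bardi} and Cardaliaguet \cite{Card}. We know of no earlier result on vanishing hysteresis for the game \eqref{eq:system}.

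Several tools are borrowed. Non-anticipating modifications of a control come from \cite{BMZexit}, after Soner \cite{Soner}. Doubling the tangential variables and then blowing up is the method of \cite{LS,FIM}. The continuity argument along dilations is in the spirit of the sliding method of Berestycki-Nirenberg \cite{BN}. For dynamic programming and half-relaxed limits we refer to Bardi-Capuzzo Dolcetta \cite{BCD}.

\medskip
{\it Plan of the paper.}

Section 2 contains the assumptions. The two estimates for frozen games are proved in Section 3, and their convergence in Section 4. Section 5 introduces the limit equation and proves the main theorem. Section 6 deals with the resonant ratio, and Section 7 lists what remains open.

\section{The switching game and the non-resonance condition}

A \emph{position} is a point $P=(x,y)\in\mathbb{R}^{n+m}$. A \emph{state} is a triple $\xi=(P,w,z)$, with $w,z\in\{-1,1\}$, such that
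\[
s_X:=w(x_1-\rho_{-w})\ge0,\qquad s_Y:=z(y_1-\eta_{-z})\ge0 .
\]
So $s_X$ and $s_Y$ are the distances from the thresholds at which the next switches occur. Functions of positions, including distances, are also regarded as functions of states.

Trajectories are constructed as in \cite[Section 2]{BMZ}. Player $X$ follows $f(\cdot,w,\alpha)$ until the exit time of that trajectory from the closed set $\{s_X\ge0\}$. He then continues in mode $-w$, and so on. The same holds for $Y$, and the modes are left-continuous. A player who has reached his threshold can provoke a switch by pushing against it for an arbitrarily short time. A \emph{phase} is a maximal time interval with constant mode. The \emph{band} of a player is the closed interval between his thresholds. We call $wf_1$ and $zg_1$ the \emph{outward} speeds, and their opposites the \emph{inward} speeds.

\medskip
{\it Main Assumptions}
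\begin{itemize}
\item The controls $\alpha\in{\cal A}$ and $\beta\in{\cal B}$ are measurable, with values in compact sets $A$ and $B$. The discount factor is $\lambda>0$.
\item The functions $f(x,w,a)$, $g(y,z,b)$ and $\ell(x,y,w,z,a,b)$ are continuous, and $L$-Lipschitz in the position. Moreover $|(f,g)|\le M$ and $|\ell|\le M$, with $M\ge1$.
\item If $x_1=0$, then $f_1(x,w,\cdot)$ takes positive and negative values, for both $w$. If $y_1=0$, the same holds for $g_1(y,z,\cdot)$, for both $z$.
\end{itemize}

On the walls we define the maximal switching speeds and the periods
\[
c^X_w(x)=\max_{a\in A}\{-wf_1(x,w,a)\},\qquad c^Y_z(y)=\max_{b\in B}\{-zg_1(y,z,b)\},
\]
\[
\tau_X=\frac2{c^X_1}+\frac2{c^X_{-1}},\qquad \tau_Y=\frac2{c^Y_1}+\frac2{c^Y_{-1}} .
\]
A ratio $\kappa\in\,]0,+\infty[$ is \emph{non-resonant} if
\begin{equation}\label{eq:NR}
\kappa\,\tau_X(x)\ne\tau_Y(y)\qquad\mbox{whenever } x_1=y_1=0 .
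\end{equation}

A map between sets of controls is non-anticipating if, for every $t$, inputs which agree a.e.\ on $[0,t]$ give outputs which agree a.e.\ on $[0,t]$. Let $\Gamma$ be the set of such maps from $\cal B$ to $\cal A$. The lower value is
\[
V_{\rho,\eta}(\xi)=\inf_{\gamma\in\Gamma}\sup_{\beta\in{\cal B}}J(\xi,\gamma[\beta],\beta).
\]
We treat only this value. The upper one is reduced to it by exchanging the players and changing the sign of $\ell$, which preserves all the hypotheses.

For a locally bounded function $\varphi$ of the state, put
\[
J_t^\varphi(\xi,\alpha,\beta)=\int_0^t\ell\,ds+\varphi(\xi(t)),\qquad
S_t\varphi(\xi)=\inf_{\gamma\in\Gamma}\sup_{\beta\in{\cal B}}J^\varphi_t(\xi,\gamma[\beta],\beta).
\]
The usual proof of dynamic programming \cite[Chapter VIII]{BCD} uses only concatenation of strategies and the semigroup property of trajectories. It needs no continuity of the values, and gives $S_{t+h}=S_hS_t$ and
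\begin{equation}\label{eq:DPP}
V_{\rho,\eta}(\xi)=\inf_{\gamma}\sup_{\beta}\Big\{\int_0^he^{-\lambda s}\ell\,ds+e^{-\lambda h}V_{\rho,\eta}(\xi(h))\Big\}.
\end{equation}
For every constant $c$ we also have
\begin{equation}\label{eq:local}
\varphi\le\psi+c\ \mbox{ within distance $Mt$ of $\xi$}\quad\Longrightarrow\quad S_t\varphi(\xi)\le S_t\psi(\xi)+c .
\end{equation}

As in \cite{BMZ}, a \emph{tuning} is a non-anticipating map from the controls of a player to themselves. We think of its input as the control of a \emph{leader}, and of its output as that of a \emph{follower}. If $\Theta_X,\Theta_Y$ are tunings, then
\begin{equation}\label{eq:imitation}
\begin{array}{c}
J_t^\varphi(\xi,\Theta_X\alpha,\beta)\le J_t^\varphi(\xi',\alpha,\Theta_Y\beta)+c\quad\forall\,\alpha,\beta\\[2pt]
\Longrightarrow\quad S_t\varphi(\xi)\le S_t\varphi(\xi')+c .
\end{array}
\end{equation}
Indeed, a strategy $\gamma$ at $\xi'$ gives the strategy $\Theta_X\circ\gamma\circ\Theta_Y$ at $\xi$. The two sides may refer to games with different data.

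\section{On frozen games}

A \emph{frozen game} consists of data $f(w,a)$, $g(z,b)$, $\ell(w,z,a,b)$, independent of the position and bounded by $M$ as above, and of a set $I\subseteq\{X,Y\}$ of players who have a relay. The thresholds are $\pm\kappa\varepsilon$ for $X$ and $\pm\varepsilon$ for $Y$. A player outside $I$ keeps a prescribed mode. We require that, for some $\nu\in\,]0,1]$:
\begin{itemize}
\item each player in $I$ has, in each mode, an \emph{inward control} of inward speed at least $\nu$, and an \emph{outward control} of outward speed at least $\nu$;
\item if $I=\{X,Y\}$, then $|\kappa\tau_X-\tau_Y|\ge\nu$.
\end{itemize}
In this section the constants $C$ and $c_0$ depend only on $M,\nu,\kappa$.

We write $P=P^\perp+P^\top$, where $P^\perp$ retains the first coordinates of the players in $I$, and $P^\top$ the other, \emph{tangential}, coordinates. The operators of the game are denoted by $S^\varepsilon_t$. They commute with tangential translations, and
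\begin{equation}\label{eq:scaling}
(S_t^\varepsilon\varphi)_r=S_{t/r}^{\varepsilon/r}\varphi_r,\qquad\mbox{where }\ \varphi_r(P)=r^{-1}\varphi(rP).
\end{equation}

Let $N=4M/\nu$ and $\Lambda=(4+N)M/\nu$. For real $p,q$, let $D_1(p,q)$ be the weighted length of the path from $p$ to $q$, with weight $\Lambda$ while it approaches $0$ and weight $N$ while it moves away from $0$. Put
\[
D(P,P')=|(P-P')^\top|+D_1(x_1,x_1')+D_1(y_1',y_1),
\]
where the $D_1$ term of a player outside $I$ is omitted. The function $D$ is not symmetric, but it satisfies the triangle inequality, and $|P-P'|\le D(P,P')\le3\Lambda|P-P'|$.

\begin{Proposition}\label{prop:lip}
Let $K\ge1$, and suppose that $\varphi(P)-\varphi(P')\le KD(P,P')$ for all $P,P'$. Then, for all $t\ge0$ and all states $\xi,\xi'$,
\[
S_t^\varepsilon\varphi(\xi)-S_t^\varepsilon\varphi(\xi')\le KD(\xi,\xi')+CK\varepsilon .
\]
\end{Proposition}

{\it Proof.} By \eqref{eq:scaling} we may take $\varepsilon=1$. The function $U_t=S^1_t\varphi$ is $K$-Lipschitz in the tangential variables. Below, variables which are not displayed, including the modes, are the same on both sides.

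{\it First step.} We show that being closer to one's own threshold costs little: for $e\ge0$,
\begin{equation}\label{eq:closer}
\begin{array}{l}
U_t(s_X)\le U_t(s_X+e)+NKe+CK,\\[2pt]
U_t(s_Y+e)\le U_t(s_Y)+NKe+CK .
\end{array}
\end{equation}
Let the follower start from $s_X$ and the leader from $s_X+e$. As long as their first coordinates differ, the follower copies the leader's control when its outward speed is non-negative, and replaces it with the outward control otherwise. Neither of them switches during this time. Afterwards he always copies. Thus the modes agree at all times.

Let $R$ be the total time of replacement up to $t$. The gap at time $t$ is at most $e-\nu R$. The running costs, and the tangential positions, differ by at most $2MR$. So the follower's cost exceeds the leader's by at most
\[
4MKR+NK(e-\nu R)+CK=NKe+CK .
\]
Now apply \eqref{eq:imitation}. The same tuning for $Y$ gives the second inequality.

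{\it Second step.} Suppose that $\xi$ and $\xi'$ differ only in the first coordinate and the mode of one player, who is in his band in both states. We claim that
\begin{equation}\label{eq:band}
U_t(\xi)\le U_t(\xi')+CK .
\end{equation}
We have $\|S^1_hU_t-U_t\|_\infty\le\|S^1_h\varphi-\varphi\|_\infty\le CKh$. Hence, from any state and for any $h>0$:
\begin{itemize}
\item[(a)] for every $\alpha$ there is $\beta$ such that $U_t(\xi(h))\ge U_t(\xi(0))-CKh$;
\item[(b)] for every $\beta$ there is $\alpha$ such that $U_t(\xi(h))\le U_t(\xi(0))+CKh$.
\end{itemize}

Fix $R_0$ so large that a player at distance more than $R_0$ from his wall cannot switch while his opponent runs, at nearly maximal speed, from the band to one threshold and then to the other. We say that we are in the \emph{near case} if $I=\{X,Y\}$ and both players are within $R_0$ of their walls. Then we call \emph{fast} the player with the smaller of the periods $\kappa\tau_X$, $\tau_Y$. Otherwise we call fast the player in whom $\xi$ and $\xi'$ differ.

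Suppose that $X$ is fast. Starting from $\xi$, let him run at nearly maximal speed to his threshold, then to the opposite one, and so on. Apply (a) on each leg. The states of arrival $\xi_1,\xi_2,\dots$ have $s_X=0$ and alternating $w$.

There is $i\le C$ such that $\xi_i$ and $\xi_{i+1}$ have the same mode $z$. Outside the near case we take $i=1$. In the near case we can arrange that each cycle of $X$ lasts at most $\tau_Y-\nu/2$. If $z$ changed on each leg from $\xi_1$ to $\xi_{2k+2}$, then $Y$ would complete $k$ cycles in that time. This gives $k\tau_Y\le(k+1)(\tau_Y-\nu/2)$, so $k\le C$.

Starting from $\xi'$, player $Y$ can reach, in time at most $C$, this mode $z$ and a value of $s_Y$ not larger than those of $\xi_i$ and $\xi_{i+1}$. In the near case he goes to $s_Y=0$. Otherwise he is already in mode $z$, and he moves inward by a bounded amount, or has no relay and nothing to do. Let $\xi''$ be the final state given by (b).

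Whatever the mode of $X$ in $\xi''$ is, it is shared by one of $\xi_i,\xi_{i+1}$. Call that state $\hat\xi$. Then $\hat\xi$ and $\xi''$ have the same modes, and
\[
s_X(\hat\xi)=0\le s_X(\xi''),\qquad s_Y(\hat\xi)\ge s_Y(\xi''),\qquad|\hat\xi-\xi''|\le C .
\]
By (a), \eqref{eq:closer} and (b),
\[
U_t(\xi)\le U_t(\hat\xi)+CK\le U_t(\xi'')+CK\le U_t(\xi')+CK .
\]
If $Y$ is fast, he runs through his thresholds from $\xi'$, using (b), and $X$ moves from $\xi$, using (a). The same comparison concludes.

{\it Third step.} We prove that, for $e\ge0$,
\begin{equation}\label{eq:farther}
\begin{array}{l}
U_t(s_X+e)\le U_t(s_X)+\Lambda Ke+CK,\\[2pt]
U_t(s_Y)\le U_t(s_Y+e)+\Lambda Ke+CK .
\end{array}
\end{equation}
Again the two proofs are the same. The bound holds at $t=0$. If $s_X>M$, then equal controls produce no switch of $X$ during the time $h=\min\{1,t\}$, and they preserve the gap $e$. So the difference at time $t$ is at most the supremum of the same differences at time $t-h$. By induction it suffices to treat $s_X\le M$.

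The follower, starting from $s_X+e$, uses the inward control until he is in the band. This takes a time $h\le(e+M)/\nu$. Suppose $h\le t$. At time $h$ the leader has $|x_1|\le Mh+C$. Use \eqref{eq:imitation} with terminal cost $U_{t-h}$, and estimate this cost by \eqref{eq:band} and \eqref{eq:closer}. The difference of the values is at most
\[
4MKh+NKMh+CK=\Lambda K\nu h+CK\le\Lambda Ke+CK .
\]
If $t<h$, we use $D_1(p,q)\le\Lambda|p|+N|q|$ at time $t$, and obtain the bound
\[
4MKt+\Lambda K(e-\nu t)+NKMt+CK=\Lambda Ke+CK .
\]

Finally we pass from $\xi$ to $\xi'$ one player at a time. If his mode is the same in both states, we use \eqref{eq:closer} or \eqref{eq:farther}. Otherwise the segment between his two first coordinates meets the band, and we use \eqref{eq:farther}, \eqref{eq:band} and \eqref{eq:closer} in succession. The total is at most $KD(\xi,\xi')+CK$. \cvd

\begin{Proposition}\label{prop:perturb}
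Let $\tilde S^\varepsilon_t$ be the operators of a game with the same relays and prescribed modes as a frozen game. Suppose that its data, which may depend on the position as in \eqref{eq:system}, differ from the frozen ones by at most $\mu$. If $\varphi$ is $K$-Lipschitz, $K\ge1$ and $K\mu\le c_0$, then
\[
\|\tilde S_t^\varepsilon\varphi-S_t^\varepsilon\varphi\|_\infty\le C\sqrt{K\mu}\;t+CK\varepsilon .
\]
\end{Proposition}

{\it Proof.} Take $\varepsilon=1$, $\mu>0$ and $T=\sqrt{K/\mu}\ge1$, so that $\mu T\le\sqrt{c_0}$. Let a leader use either of the two dynamics of a player, and let a follower use the other one, from the same state. We construct a tuning such that, on $[0,T]$,
\begin{equation}\label{eq:tuning}
\begin{array}{l}
\mbox{the positions differ by at most $C\mu T$, and}\\
\mbox{controls and modes agree outside a set of measure $C\mu T^2$.}
\end{array}
\end{equation}
This is enough. Indeed, $\mu T^2=K$, so \eqref{eq:imitation} and Proposition \ref{prop:lip} give $\|\tilde S^1_hU-S^1_hU\|_\infty\le CK$ for $h\le T$ and for every $U=S^1_s\varphi$. The operators are non-expansive, so these errors add up to at most $CK(t/T+1)$.

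A player without relay just copies. Consider then a player with a relay. Let $t_0=0$, and let $t_1<t_2<\dots$ be the leader's switching times. They are at least $1/C$ apart. Put $\Delta_i=1+t_{i+1}-t_i$, with the last phase cut at $T$. Then $\sum\Delta_i\le C\mkern1muT$.

The follower will be in the leader's mode on $]t_i+d_i,t_{i+1}]$, for suitable lags $d_i$ with $d_0=0$. On that interval let $e$ be the follower's distance from the threshold minus the leader's, and let $e_i$ be its initial value. Split the interval into steps of length $\mu$.
\begin{itemize}
\item If $e\ge3M\mu$ at the start of a step, the follower copies throughout the step.
\item Otherwise he copies the controls whose frozen outward speed is at least $\mu$, and replaces the others with the outward control.
\end{itemize}
Speeds are at most $2M$, so he does not switch in either case. Replacements occur only while $e\le7M\mu$, and they increase $e$ at rate at least $\nu/2$. At other times $|e'|\le\mu$. Hence, if $R_i$ is the time of replacement,
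\begin{equation}\label{eq:gap}
e(t_{i+1})\le e_i^++C\mu\Delta_i,\qquad R_i\le C(e_i^-+\mu\Delta_i).
\end{equation}

At $t_{i+1}$ the leader switches. If $e_i\ge0$, the follower now plays the piece of control that he has missed, namely the leader's control on $[t_i,t_i+d_i]$, and then the inward control. If $e_i<0$, he plays the inward control at once. In both cases he stops a time $\mu$ after his own switch. This defines $t_{i+1}+d_{i+1}$. The whole rule is non-anticipating.

Both trajectories start each new phase from the same threshold. So $|e_i|\le Cd_i$, and $e_i$ equals, up to $C\mu$, the inward distance covered by the leader on $[t_i,t_i+d_i]$. Together with \eqref{eq:gap}, this gives
\[
d_{i+1}\le d_i+C\mu\Delta_i\ \mbox{ if } e_i\ge0,\qquad d_{i+1}\le C\mu\Delta_i\ \mbox{ if }e_i<0 .
\]
Thus $d_i\le C\mu T$ and $R_i\le C\mu T$. For small $c_0$ the lags are shorter than the phases, so the construction is consistent. Controls or modes differ for a total time at most $\sum(d_i+R_i)\le C\mu T^2$.

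Put $\delta_i=|d_{i+1}-d_i|+\mu\Delta_i$. The lags are non-negative, start from zero, and their increases sum to at most $C\mu T$. Therefore $\sum\delta_i\le C\mu T$. If $e_i<0$ then $d_i\le C\delta_i$, so $R_i\le C\delta_i$ in all cases. The follower on $[t_i+d_i,t_{i+1}+d_{i+1}]$ and the leader on $[t_i,t_{i+1}]$ thus use the same controls in the same mode, up to their order and to a set of times of measure $C\delta_i$. Their displacements differ by at most $C\delta_i$. We sum over $i$ and add $C\mu T$ for the phase in progress. This proves \eqref{eq:tuning}. \cvd

\section{Vanishing hysteresis in frozen games}

For a Lipschitz function $\varphi$ of the position, let $S^+_t\varphi$ and $S^-_t\varphi$ be the upper and lower limits of $S_t^\varepsilon\varphi$ as $\varepsilon\to0$. By Proposition \ref{prop:lip}, they do not depend on the modes and are Lipschitz in $(t,P)$. For the same reason,
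\[
S_t^-\varphi-o(1)\le S_t^\varepsilon\varphi\le S_t^+\varphi+o(1)
\]
locally uniformly. The operators $S_t^\pm$ satisfy \eqref{eq:local}, commute with tangential translations, and obey
\begin{equation}\label{eq:pm}
S^+_{t+h}\le S^+_hS^+_t,\qquad S^-_{t+h}\ge S^-_hS^-_t,\qquad (S_t^\pm\varphi)_r=S^\pm_{t/r}\varphi_r .
\end{equation}

The \emph{tangent game} at $P$ is obtained by deleting each relay whose wall does not contain $P$. The corresponding player receives the sign of his first coordinate as prescribed mode. Near $P$ and for short times, this does not change $S^\pm$.

A \emph{cone} of a frozen game is a Lipschitz function $\chi$, positively homogeneous of degree one, of the form $\chi(Q)=\chi(Q^\perp)+p\cdot Q^\top$. For a cone $\chi$ of the tangent game at $P$ we put $G(P,\chi)=S_1^+\chi(0)$, computed in that tangent game. We say that $\chi$ \emph{touches $u$ from above at $P$} if
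\begin{equation}\label{eq:touch}
\liminf_{r\to0^+}\ \frac1r\sup_{|Q|\le r}\big\{u(P+Q)-u(P)-\chi(Q)\big\}=0 .
\end{equation}
It touches from below if $-\chi$ touches $-u$ from above.

A Lipschitz function $v$ is an \emph{upper function of level $c$} in an open set if every point of the set has a neighborhood on which
\[
S_h^-v\le v+ch
\]
for all small $h$. It is a \emph{global} upper function if this holds everywhere and for all $h$. Adding a $\delta$-Lipschitz function raises the level by at most $M\delta$. Global upper functions with a given level and Lipschitz bound are stable under tangential translations, dilations $v\mapsto v_r$, and finite-valued infima.

\begin{Proposition}\label{prop:key}
The following statements hold for every frozen game.
\begin{itemize}
\item[(A)] $S^+_t\varphi=S^-_t\varphi$ for all $t\ge0$ and all Lipschitz $\varphi$.
\item[(B)] Let $u$ be continuous in an open set $O$. Suppose that $G(P,\chi)\ge c$ whenever $P\in O$ and $\chi$ is a $K$-Lipschitz cone of the tangent game at $P$ touching $u$ from above at $P$. Let $v$ be an upper function in $O$ of level $c'<c$, with $\Lip v<K$. Then $u-v$ has no local maximum in $O$.
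\end{itemize}
\end{Proposition}

{\it Proof.} We use induction on the number of relays, in all dimensions at once. Assume (A) and (B) for games with fewer relays. Nothing is assumed if $I=\emptyset$. By passing to tangent games, we already know (B) for maxima at points with $P^\perp\ne0$.

Suppose that $u-v$ has a local maximum at $P_0$. Adding a small multiple of $|P-P_0|$ to $v$, and increasing $c'$ slightly, we make it strict. Fix $\delta>0$ such that $\Lip v+\delta<K$ and $c'+M\delta<c$.

{\it First step: blow-up.} For small $\sigma$, the function
\[
(P,\theta)\mapsto u(P)-v(P+\theta)-|\theta|^2/\sigma,\qquad \theta\ \mbox{tangential},
\]
has a local maximum $(P_1,\theta_1)$ close to $(P_0,0)$. Since $v(\cdot+\theta_1)$ is an upper function, $P_1^\perp=0$. Put
\[
u^r(Q)=\frac{u(P_1+rQ)-u(P_1)}r,\qquad v^r(Q)=\frac{v(P_1+\theta_1+rQ)-v(P_1+\theta_1)}r .
\]
Choose $r_j\to0$ such that $v^{r_j}\to v^0$ locally uniformly. By \eqref{eq:local} and \eqref{eq:pm}, $v^0$ is a global upper function of level $c'$. Let $u^0$ be the upper half-relaxed limit of $u^{r_j}$, which may take the value $-\infty$. With $p=-2\theta_1/\sigma$, maximality gives
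\[
u^0\le\hat v:=\inf_{\theta\ \rm tangential}\{v^0(\cdot+\theta)-p\cdot\theta\}.
\]
In particular $0\le u^0(0)\le\hat v(0)\le v^0(0)=0$. So $\hat v$ is finite, and it is a global upper function of level $c'$, with
\[
\Lip\hat v\le\Lip v,\qquad\hat v(0)=0,\qquad\hat v(Q)=\hat v(Q^\perp)+p\cdot Q^\top .
\]

{\it Second step: sliding.} We claim that, for each $r>0$,
\begin{equation}\label{eq:improve}
u^0\le\hat v_r\quad\Longrightarrow\quad u^0(Q)\le\hat v_r(Q)-\frac\delta2|Q^\perp|\quad\forall\,Q .
\end{equation}
Let $Q^\perp\ne0$, let $Q_j\to Q$, and let $B_j$ be the closed ball with center $Q_j$ and radius $|Q^\perp|/2$. For large $j$ it does not meet $\{P^\perp=0\}$, and $u^{r_j}$ satisfies the hypothesis of (B) near it. By induction, $u^{r_j}-\hat v_r-\delta|\cdot-Q_j|$ attains its maximum over $B_j$ on the boundary. Hence
\[
(u^{r_j}-\hat v_r)(Q_j)\le\max_{\partial B_j}(u^{r_j}-\hat v_r)-\frac\delta2|Q^\perp| .
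\]
If $u^0\le\hat v_r$, the upper limit of the maximum is non-positive. This proves \eqref{eq:improve}.

Dilations do not change the tangential part of $\hat v$, so
\[
|\hat v_r(Q)-\hat v_{r'}(Q)|\le2K\,|\log(r/r')|\,|Q^\perp| .
\]
By \eqref{eq:improve}, the inequality $u^0\le\hat v_r$ passes from $r$ to every $r'$ with $|\log(r/r')|\le\delta/(4K)$. It holds for $r=1$, and therefore for all $r>0$. Consequently
\[
\chi=\inf_{r>0}\hat v_r
\]
is a $K$-Lipschitz cone, a global upper function of level $c'$, and satisfies $u^0\le\chi$. The last property gives \eqref{eq:touch} at $P_1$, along the radii $r_j$. The hypothesis on $u$ yields $S_1^+\chi(0)\ge c$.

{\it Third step: from the lower limit to the upper limit.} We reach a contradiction by showing that $S_1^+\chi(0)\le c'$. If $I=\emptyset$, then $S^\varepsilon$ does not depend on $\varepsilon$, and this is clear. Otherwise fix $c''>c'$.

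The convergence $S_1^\varepsilon\chi\to S_1^-\chi$ holds uniformly on $\{|P^\perp|\ge4M\}$. Indeed, at such a point one player is farther than $2M$ from his wall. For small $\varepsilon$ his relay can be deleted, and (A) applies by induction. If a relay remains and its owner is also that far from his wall, there is no dependence on $\varepsilon$. In the other case a tangential translation of the reduced game brings $P$ into a fixed bounded set. The translates of $\chi$, modulo constants, are relatively compact for locally uniform convergence, so \eqref{eq:local} gives uniformity.

By \eqref{eq:scaling} and the homogeneity of $\chi$, there is therefore $h_0>0$ such that
\[
S^1_{h_0}\chi\le\chi+c''h_0\qquad\mbox{at all states with }|P^\perp|\ge4Mh_0 .
\]
On the remaining states, the oscillation of $S^1_h\chi-\chi$ is bounded independently of $h$. This follows from tangential invariance and Proposition \ref{prop:lip}. Moreover
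\[
\liminf_{h\to+\infty}h^{-1}S^1_h\chi(0)=S_1^-\chi(0)\le c' .
\]
So there is $h_1>0$ with $S^1_{h_1}\chi\le\chi+c''h_1$ at all the remaining states.

Let $b(t)=\sup(S_t^1\chi-\chi)-c''t$, which is locally bounded. At each state write $S^1_t=S^1_hS^1_{t-h}$, with the appropriate $h\in\{h_0,h_1\}$. We get
\[
b(t)\le\max\{b(t-h_0),b(t-h_1)\}\qquad\mbox{for }t\ge\max\{h_0,h_1\}.
\]
Thus $b$ is bounded above, and $S^+_1\chi(0)=\limsup_{t\to+\infty}t^{-1}S^1_t\chi(0)\le c''$. Letting $c''\to c'$ completes the proof of (B).

{\it Fourth step: proof of (A).} Give $X$ an additional coordinate $t$, with velocity $-1$. This is a frozen game with the same relays. Its operators act on a function $\Phi(t,P)$ as $S_h^\pm[\Phi(t-h,\cdot)](P)$. For $T,\delta>0$ put
\[
u(t,P)=S^+_t\varphi(P),\qquad v(t,P)=S^-_t\varphi(P)+\delta|P|+2M\delta t+C'(t-T)^+ .
\]
By \eqref{eq:pm}, $v$ is an upper function of level $-M\delta$ in $\{t>0\}$, and $u\le S_h^+u$ in the enlarged game for $h<t$. If a cone $\chi$ touches $u$ from above, the last inequality and \eqref{eq:local} give $0\le hG((t,P),\chi)+o(h)$ along a sequence $h\to0$. So (B) applies with $c=0$.

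For large $C'$, the function $u-v$ attains its maximum on $\{t\ge0\}$. By (B) it does so at $t=0$, where it is non-positive. Letting $\delta\to0$ gives (A) for $t\le T$. \cvd

From now on $S^0_t$ denotes the limit semigroup $S_t^+=S_t^-$. Statement (B) also holds with all inequalities between functions and levels reversed. Indeed, the operators $\varphi\mapsto-S^\varepsilon_t(-\varphi)$ have all the properties used in its proof.

\section{The limit HJI equation: convergence and uniqueness}

Let the Main Assumptions and \eqref{eq:NR} hold. For a position $P$, let ${\cal G}(P)$ be the frozen game whose data are evaluated at $P$. A player has a relay in ${\cal G}(P)$ if his wall contains $P$. Otherwise his mode is the sign of his first coordinate. We denote by $S^P_t$ its limit semigroup.

For a cone $\chi$ of ${\cal G}(P)$ we define
\begin{equation}\label{eq:H}
H_\kappa(P,\chi)=-S_1^P\chi(0)=-\lim_{T\to+\infty}\frac1T\inf_\gamma\sup_\beta\Big\{\int_0^T\ell\,dt+\chi(X(T),Y(T))\Big\}.
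\end{equation}
The game on the right is ${\cal G}(P)$ with $\varepsilon=1$, started at the origin. The limit exists, and does not depend on the initial modes, by Propositions \ref{prop:lip} and \ref{prop:key}.

A continuous function $u$ is a \emph{viscosity solution} of
\begin{equation}\label{eq:HJI}
\lambda u+H_\kappa(P,\nabla u)=0\qquad\mbox{in }\mathbb{R}^{n+m}
\end{equation}
if, for every $P$ and every cone $\chi$ of ${\cal G}(P)$,
\[
\begin{array}{l}
\chi\mbox{ touches $u$ from above at }P\ \Longrightarrow\ \lambda u(P)+H_\kappa(P,\chi)\le0,\\[2pt]
\chi\mbox{ touches $u$ from below at }P\ \Longrightarrow\ \lambda u(P)+H_\kappa(P,\chi)\ge0 .
\end{array}
\]

\begin{Remark}\rm
Off the walls, cones are linear functions $(p,q)$, and \eqref{eq:H} is the Isaacs Hamiltonian
\[
\min_{b\in B}\max_{a\in A}\{-f\cdot p-g\cdot q-\ell\}.
\]
A solution of \eqref{eq:HJI} thus solves the usual Isaacs equations in the four open sectors. On a single wall, a cone is given by a tangential gradient and two normal slopes. There $H_\kappa$ is a junction condition, which by scaling does not depend on $\kappa$. The ratio $\kappa$ enters only at the corner.
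\end{Remark}

We use an auxiliary notion. A bounded upper semicontinuous $u$ is an \emph{$S$-subsolution} if
\[
\lambda u(P)\le\liminf_{h\to0^+}\frac{S^P_h\varphi(P)-\varphi(P)}h
\]
whenever $\varphi$ is Lipschitz and $u-\varphi$ has a local maximum at $P$. An \emph{$S$-supersolution} is bounded and lower semicontinuous, and satisfies the reverse inequality, with the upper limit, at local minima.

\begin{Proposition}\label{prop:comparison}
If $u$ is an $S$-subsolution and $v$ is an $S$-supersolution, then $u\le v$.
\end{Proposition}

{\it Proof.} For $\delta>0$, let $u-v-\delta|\cdot|$ attain its maximum $m_\delta$ at $P_0$. Put $\psi(P)=\delta|P|+\delta|P-P_0|$, so that $u-v-\psi$ has a strict maximum at $P_0$.

Take a small closed ball $\overline B$ around $P_0$ which meets only the walls through $P_0$. Consider the games with the relays and prescribed modes of ${\cal G}(P_0)$, and with data frozen at any point of $\overline B$. By continuity they satisfy the requirements of Section 3 with a common $\nu$. Hence they share $D$, $C$ and $c_0$.

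Let $(P_K,P'_K)$ maximize
\[
u(P)-\psi(P)-v(P')-KD(P,P')
\]
on $\overline B\times\overline B$. The standard penalization argument gives, as $K\to+\infty$,
\[
P_K,P_K'\to P_0,\qquad K|P_K-P'_K|\to0,\qquad u(P_K)-v(P_K')\ge m_\delta .
\]
Define
\[
\varphi(P)=\min_{P'\in\overline B}\{v(P')+KD(P,P')\}.
\]
It satisfies the hypothesis of Proposition \ref{prop:lip}, and $\varphi\le v$ on $\overline B$. The function $u-\psi-\varphi$ has a maximum at $P_K$, and $\varphi(P_K)=v(P'_K)+KD(P_K,P_K')$. It follows that
\[
\varphi(P'_K)=v(P'_K),\qquad\varphi(P_K)-\varphi(P_K')=KD(P_K,P'_K).
\]
In particular $v-\varphi$ has a local minimum at $P'_K$.

Let $S^0$ and $\tilde S^0$ be the limit semigroups of the above games with data at $P_K$ and at $P'_K$. For small $h$ they coincide, at these points, with $S^{P_K}$ and $S^{P'_K}$ respectively. Propositions \ref{prop:lip} and \ref{prop:perturb} give, for large $K$,
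\[
S^0_h\varphi(P_K)-\varphi(P_K)\le S^0_h\varphi(P_K')-\varphi(P_K')
\le\tilde S^0_h\varphi(P_K')-\varphi(P_K')+Ch\sqrt{KL|P_K-P_K'|}.
\]
We test $u$ with $\varphi+\psi$ and $v$ with $\varphi$. Since $\Lip\psi\le2\delta$, we obtain
\[
\lambda m_\delta\le2M\delta+C\sqrt{KL|P_K-P_K'|}.
\]
Let $K\to+\infty$, and then $\delta\to0$. \cvd

\begin{Proposition}\label{prop:cones}
A bounded continuous viscosity solution $u$ of \eqref{eq:HJI} is an $S$-subsolution and an $S$-supersolution.
\end{Proposition}

{\it Proof.} The two assertions are symmetric, and we prove the first. Suppose that $u\le\varphi$ near $P$, with equality at $P$. Assume by contradiction that, for some $c'<c<\lambda u(P)$,
\[
S^P_h\varphi(P)<\varphi(P)+c'h
\]
along a sequence $h\to0$. For these $h$ put
\[
v^h=\min_{0\le t\le h}\{S^P_t\varphi-c't\}.
\]
These functions are uniformly Lipschitz, $\varphi-Ch\le v^h\le\varphi$, and $v^h(P)<u(P)$. Fix $\delta>0$ with $c'+M\delta<c$, and $K\ge1$ with $K>\sup_h\Lip v^h+\delta$.

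The function $u-v^h-\delta|\cdot-P|$ has a positive local maximum at a point $P_h$, with $|P_h-P|\le Ch/\delta$. There $v^h<\varphi$. So, near $P_h$, the minimizing times in the definition of $v^h$ are bounded away from zero. The semigroup property then gives $S^P_\sigma v^h\le v^h+c'\sigma$ near $P_h$, for all small $\sigma$. Thus $v^h+\delta|\cdot-P|$ is an upper function of level $c'+M\delta$ near $P_h$, for the game ${\cal G}(P)$.

For $Q$ near $P$, the game ${\cal G}(Q)$ has the same relays and prescribed modes as the tangent game of ${\cal G}(P)$ at $Q$. Let a $K$-Lipschitz cone $\chi$ touch $u$ from above at $Q$. By Proposition \ref{prop:perturb},
\[
G(Q,\chi)\ge-H_\kappa(Q,\chi)-C\sqrt{KL|Q-P|}\ge\lambda u(Q)-C\sqrt{KL|Q-P|}.
\]
The right-hand side is at least $c$ in a fixed neighborhood of $P$. For small $h$ this contradicts Proposition \ref{prop:key}(B). \cvd

\begin{Theorem}\label{thm:main}
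Let the Main Assumptions hold, and let $\kappa\in\,]0,+\infty[$ satisfy \eqref{eq:NR}. Then \eqref{eq:HJI} has exactly one bounded continuous viscosity solution $V_\kappa$. In the limit \eqref{eq:regime},
\[
V_{\rho,\eta}(P,w,z)\longrightarrow V_\kappa(P),
\]
uniformly over the states whose position lies in any given compact set.
\end{Theorem}

{\it Proof.} Uniqueness follows from Propositions \ref{prop:comparison} and \ref{prop:cones}.

Take a sequence of thresholds satisfying \eqref{eq:regime}, with values $V^k$. They are bounded by $M/\lambda$. Let $u^*$ and $u_*$ be their upper and lower half-relaxed limits, taken over all states with converging positions. Fix $P$ and $K\ge1$. We claim that, for small $h$,
\begin{equation}\label{eq:consistency}
(1+\lambda h)u^*(P)\le S_h^P\varphi(P)+O(h^{3/2}),
\end{equation}
uniformly over the $K$-Lipschitz functions $\varphi$ such that $\varphi(P)\le u^*(P)+h$ and $u^*\le\varphi$ on the closed ball of radius $2Mh$ around $P$.

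Choose a subsequence and states $\xi_k$, with positions tending to $P$, such that $V^k(\xi_k)\to u^*(P)$. On the ball we have $V^k\le\varphi+o(1)$ as $k\to+\infty$, and $\varphi=u^*(P)+O(h)$. Let $\tilde S^k$ denote the finite horizon operators of the $k$-th game. By \eqref{eq:DPP},
\[
V^k(\xi_k)\le\tilde S^k_h\varphi(\xi_k)-\lambda hu^*(P)+O(h^2)+o(1).
\]

Put $\varepsilon_k=(\eta_1-\eta_{-1})/2$. Affine changes of $x_1$ and $y_1$, which tend to the identity, bring the thresholds to $\pm\kappa\varepsilon_k$ and $\pm\varepsilon_k$. Relays whose wall does not contain $P$ do not switch before time $h$. For large $k$, the data on the region reached by that time are within $\mu=O(h)$ of those of ${\cal G}(P)$. We modify them outside this region so that the same bound holds everywhere. Propositions \ref{prop:perturb} and \ref{prop:key}(A) give
\[
\limsup_k\tilde S_h^k\varphi(\xi_k)\le S^P_h\varphi(P)+O(h^{3/2}),
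\]
which proves \eqref{eq:consistency}.

By \eqref{eq:consistency}, $u^*$ is an $S$-subsolution. In the same way $u_*$ is an $S$-supersolution. Proposition \ref{prop:comparison} gives $u^*=u_*$. So this function is continuous and the convergence is locally uniform.

Finally, let a cone $\chi$ touch $u^*$ from above at $P$, along radii $r_j$. Apply \eqref{eq:consistency} with $h=r_j/(2M)$ and $\varphi=u^*(P)+\chi(\cdot-P)+o(r_j)$. We get $\lambda u^*(P)\le S_1^P\chi(0)=-H_\kappa(P,\chi)$. Cones touching from below are treated symmetrically. Hence the limit solves \eqref{eq:HJI}, and by uniqueness it does not depend on the sequence. \cvd

\begin{Remark}\rm
Suppose in addition that the hypotheses of \cite{BMZ} hold for all small thresholds. The cost is then separated in the controls, so the two Isaacs Hamiltonians coincide. By \cite[Section 6]{BMZ}, the lower and upper values are equal, and both converge to $V_\kappa$.
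\end{Remark}

\section{On the resonant ratio}

In this section we suppose that the four speeds $c^X_{\pm1}$, $c^Y_{\pm1}$ are constant along the walls. This is automatic if $n=m=1$. Then \eqref{eq:NR} excludes only
\[
\kappa^*=\tau_Y/\tau_X .
\]
Let $a_w=2\kappa/c_w^X$ and $b_z=2/c^Y_z$ be the shortest durations of the phases. Thus $a_1+a_{-1}=\kappa\tau_X$ and $b_1+b_{-1}=\tau_Y$.

\begin{Theorem}\label{thm:resonance}
Let $f,g$ satisfy the Main Assumptions, with maximal switching speeds constant along the walls, and let $\ell=(1-wz)/2$. At every point $P$ of the corner,
\[
\lambda V_\kappa(P)=
\left\{\begin{array}{ll}
\displaystyle\frac{\max_w(a_w-b_w)^+}{\tau_Y}&\mbox{if }\kappa<\kappa^*,\\[10pt]
\displaystyle1-\frac{\max_w(b_{-w}-a_w)^+}{\kappa\tau_X}&\mbox{if }\kappa>\kappa^* .
\end{array}\right.
\]
This expression jumps at $\kappa^*$ by $2\min\{a_1,a_{-1},b_1,b_{-1}\}/\tau_Y>0$. There is a sequence of thresholds satisfying \eqref{eq:regime} with $\kappa=\kappa^*$ along which the values at $P$ do not converge.
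\end{Theorem}

{\it Proof.} The cost counts the time during which the modes differ. By Theorem \ref{thm:main} we may use the thresholds $\pm\kappa\varepsilon$, $\pm\varepsilon$. Because of the discount, it suffices to estimate this time on bounded intervals, on which trajectories stay in a compact set.

Measure time in units of $\varepsilon$. A complete phase of $X$ in mode $w$ lasts at least $a_w-o(1)$. Conversely, $X$ can cross the band in time $a_w+o(1)$, hover arbitrarily close to the threshold, and switch at arbitrarily short notice. He can therefore carry out, with an arbitrarily small delay, any causal switching rule whose phases last at least $a_w+o(1)$. The same holds for $Y$. A rule of $Y$ with positive delay, played against any $\gamma\in\Gamma$, determines a control $\beta$ step by step.

The bounds below are continuous in the durations, and small delays change them arbitrarily little. We omit both corrections. Let $\kappa<\kappa^*$, and label the modes so that $\delta:=a_1-b_1\ge a_{-1}-b_{-1}$. Then $\delta^++a_{-1}-b_{-1}<0$.

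{\it Upper bound.} Player $X$ repeats the switches of $Y$, in order and as early as possible. An initial disagreement is counted as a switch of $Y$. If he follows a switch to mode $w$ with lag $d$, his next lag is at most $(d+a_w-b_w)^+$, apart from a bounded initial error.

Hence the lag at switches to mode $1$ decreases by a fixed amount in each cycle, until it vanishes. From then on, the lag at switches to mode $-1$ is at most $\delta^+$. The modes differ only during the lags, and a cycle of $Y$ lasts at least $\tau_Y$. So the time of disagreement in $[0,t]$ is at most $\delta^+t/\tau_Y+C$.

{\it Lower bound.} We may assume $\delta>0$. Player $Y$ switches as soon as the modes agree and his current phase has lasted $b_z$. In a complete phase of $X$ in mode $1$, the modes agree only on an initial interval, of length at most $b_1$. So $Y$ is in mode $-1$ during at least the last $\delta$ units of this phase.

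In the next phase of $X$, the modes therefore agree for a time at most $b_{-1}-\delta$. Each cycle of $X$ thus contains at least $\delta$ units of disagreement and at most $\tau_Y-\delta$ units of agreement. Any other phase contains a bounded time of agreement. The time of disagreement in $[0,t]$ is at least $\delta t/\tau_Y-C$.

Returning to the original time and integrating against the discount gives the first formula. The second follows by exchanging the players and replacing $z$ with $-z$.

At $\kappa^*$ we have $a_1+a_{-1}=b_1+b_{-1}=\tau_Y$. The jump, multiplied by $\tau_Y$, is then
\[
\tau_Y-|a_1-b_{-1}|-|a_1-b_1|=2\min\{a_1,a_{-1},b_1,b_{-1}\}.
\]
Finally, let $\kappa_j\to\kappa^*$ alternately from the two sides. Choose $\varepsilon_j\to0$ so that the values at $P$, with thresholds $\pm\kappa_j\varepsilon_j$ and $\pm\varepsilon_j$, are within $1/j$ of $V_{\kappa_j}(P)$. This sequence of values does not converge. \cvd

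\begin{Remark}\rm
The conclusion of Theorem \ref{thm:main} can also fail when the ratio is held exactly at $\kappa^*$. Take $n=m=1$, $f=a$, $g=b$, $A=B=[-1,1]$, the above cost, and thresholds $\pm\varepsilon$ for both players. Start from the origin. If $w=z$, player $X$ copies the control of $Y$, and the value is $0$. If $w=-z$, player $Y$ mirrors the control of $X$ with an arbitrarily small delay, and the value is $1/\lambda$. This holds for every $\varepsilon$, so the initial modes are never forgotten. In the same game, $V_\kappa(0)=0$ for $\kappa<1$ and $V_\kappa(0)=1/\lambda$ for $\kappa>1$.
\end{Remark}

\section{Conclusions}

Under the Main Assumptions, vanishing hysteresis selects a lower and an upper value of the discontinuous game for every non-resonant ratio of the widths. Each is the unique bounded continuous solution of an HJI equation, which remembers the ratio only through its condition at the corner. When the maximal switching speeds are constant along the walls, Theorems \ref{thm:main} and \ref{thm:resonance} give an exact criterion: convergence in the limit \eqref{eq:regime} holds for every admissible cost if and only if $\kappa\ne\kappa^*$.

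We have not treated the ratios $0$ and $+\infty$, nor resonance on only a part of the corner. The proof uses compactness and gives no rate of convergence. The corner Hamiltonian is defined by the long-run game \eqref{eq:H}, and we have no closed formula for it in general.

\begin{thebibliography}{99}
\bibitem{ALB} Y. Achdou, C. Le Bris, Homogenization of Hamilton-Jacobi equations with defects leading to stratified problems, arXiv:2412.07280.
\bibitem{AS} J.C. Alexander, T.I. Seidman, Sliding modes in intersecting switching surfaces, II: hysteresis, Houston J. Math. 25 (1999).
\bibitem{BM} F. Bagagiolo, R. Maggistro, Hybrid thermostatic approximations of junctions for some optimal control problems on networks, arXiv:1710.07160.
\bibitem{BMZexit} F. Bagagiolo, R. Maggistro, M. Zoppello, A differential game with exit costs, arXiv:1803.07872.
\bibitem{BMZ} F. Bagagiolo, R. Maggistro, M. Zoppello, A hybrid differential game with switching thermostatic-type dynamics and cost, arXiv:1910.14463.
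\bibitem{Bardi} M. Bardi, On differential games with long-time-average cost, in: Advances in Dynamic Games and Their Applications, Birkh\"auser, 2009.
\bibitem{BCD} M. Bardi, I. Capuzzo Dolcetta, Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations, Birkh\"auser, 1997.
\bibitem{BBC} G. Barles, A. Briani, E. Chasseigne, A Bellman approach for two-domains optimal control problems in $\mathbb{R}^N$, ESAIM Control Optim. Calc. Var. 19 (2013).
\bibitem{BC} G. Barles, E. Chasseigne, An illustrated guide of the modern approaches of Hamilton-Jacobi equations and control problems with discontinuities, arXiv:1812.09197.
\bibitem{BN} H. Berestycki, L. Nirenberg, On the method of moving planes and the sliding method, Bol. Soc. Brasil. Mat. 22 (1991).
\bibitem{Card} P. Cardaliaguet, Ergodicity of Hamilton-Jacobi equations with a noncoercive nonconvex Hamiltonian in $\mathbb{R}^2/\mathbb{Z}^2$, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 27 (2010).
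\bibitem{FIM} N. Forcadel, C. Imbert, R. Monneau, The twin blow-up method for Hamilton-Jacobi equations in higher dimension, arXiv:2401.07741.
\bibitem{IM} C. Imbert, R. Monneau, Quasi-convex Hamilton-Jacobi equations posed on junctions: the multi-dimensional case, arXiv:1410.3056.
\bibitem{LS} P.-L. Lions, P.E. Souganidis, Well-posedness for multi-dimensional junction problems with Kirchoff-type conditions, Atti Accad. Naz. Lincei Rend. Lincei Mat. Appl. 28 (2017).
\bibitem{Soner} H.M. Soner, Optimal control with state-space constraint I, SIAM J. Control Optim. 24 (1986).
\end{thebibliography}

\end{document}
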